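\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Deterministic Message Filters Are Polynomially Worse than Random Ones for Distributed High-Dimensional Data Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed methods for linear models often save bandwidth with a deterministic filter, such as keeping the largest coordinates of each update. When the samples are normalized and the dimension $d$ is large, a random filter is known to reduce the whole communication to one dense vector per worker. We ask whether a deterministic method can do the same, and prove that none can. For ridge regression with regularization $\lambda$, every deterministic protocol sends $\Omega(d\lambda^{-1/5})$ bits, whereas $O(d\log(1/\lambda))$ bits suffice with shared randomness. For classification with margin $\gamma$, we determine the deterministic complexity up to logarithmic factors: it is $d\gamma^{-2/3}$, against $O(d\log(1/\gamma))$ with randomness. The lower bounds hold for two workers and a number of samples independent of $d$. They place no restriction on the messages, the local computation or the number of rounds.
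\end{abstract}

\section{Introduction}
When a data set is spread over several machines, the network is often the bottleneck of training. The traffic of an iterative method is
\begin{equation}
(\text{number of rounds})\times(\text{bits per round}).
\end{equation}
CoCoA and CoCoA+ \cite{cocoa,cocoaplus} reduce the first factor through local computation. The ACPD method of Huo and Huang \cite{acpd} also addresses the second. Its workers transmit only the $\rho d$ largest coordinates of each update, and the number of rounds stated in \cite[Table I]{acpd} does not depend on $\rho$.

There is a good reason to expect such a saving in the setting of \cite{acpd}, where $\|x_i\|\le1$ and the dimension is high. The dual problem sees the data only through their inner products. A random sketch estimates these at a cost independent of $d$, after which each worker needs to send a single dense vector \cite{dualrp}. A related saving holds for sketched gradients \cite{core}. The filter of ACPD, however, is deterministic. This leads to our question: \emph{on normalized high-dimensional data, can any deterministic filter match a random one?}

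The existing lower bounds do not answer it. The bounds of order $d\log(1/\varepsilon)$ in \cite{tl,ka} are essentially the cost of describing the solution. The bounds of order $d^2$ in \cite{vww,glpswy} use at least $d$ samples. Bounds for halfspace learning \cite{klmy} have no margin promise. The round bounds in \cite{as,hcyy,hhy} restrict the form of the algorithm, and the last two let an adversary choose the compressor. Indeed, no bound that applies to randomized protocols can answer the question, because those protocols are cheap here. To our knowledge, no lower bound exceeding $d$ by more than logarithmic factors was known for the problems below.

Our contributions are as follows, and Table~\ref{tab} summarizes them.
\begin{itemize}
\item We prove in Section~\ref{ana} that deterministic protocols for ridge regression need $\Omega(d\lambda^{-1/5})$ bits, even to approximate the optimal value within a factor of two. This covers every combination of sparsification, quantization, error feedback and deterministic local solver.
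\item We prove that deterministic protocols for classification with margin $\gamma$ need $\Omega(d\gamma^{-2/3})$ bits.
\item We give in Section~\ref{alg} a deterministic protocol that attains the second bound up to logarithmic factors.
\end{itemize}
For ridge regression the exponent of $1/\lambda$ remains open between $1/5$ and $1/3$.

\begin{table}[t]
\centering
\caption{Total bits for two workers under Assumption~\ref{hd}. $\tilde O$ hides powers of $\log(1/\lambda)$ or $\log(1/\gamma)$.}
\label{tab}
\begin{tabular}{lcc}
\hline
 & \textbf{Ridge regression} & \textbf{Classification}\\
\hline
Randomized, upper & $O(d\log\frac1\lambda)$ & $O(d\log\frac1\gamma)$\\
Deterministic, upper & $\tilde O(d\lambda^{-1/3})$ & $\tilde O(d\gamma^{-2/3})$\\
\textbf{Deterministic, lower} & $\Omega(d\lambda^{-1/5})$ & $\Omega(d\gamma^{-2/3})$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Linear Models on Normalized Data}
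The samples $x_1,\dots,x_n\in\R^d$ satisfy $\|x_i\|\le1$ and form the columns of $X$. Worker $k$ holds the samples with $i\in P_k$, which form $X_{[k]}$. The number of samples is public. Matrix norms are spectral unless marked $F$, and $\Delta_n$ is the probability simplex.

\emph{Ridge regression} is the problem in the experiments of \cite{acpd}. With labels $y_i\in\{-1,0,1\}$, let
\begin{equation}
P(w)=\frac1{2n}\sum_{i=1}^n(w^Tx_i-y_i)^2+\frac\lambda2\|w\|^2,
\end{equation}
and let $P^*$ be its minimum. The server must output $w$ with $P(w)\le P^*+\lambda$. A duality gap of at most $\lambda$ implies this.

In \emph{classification} we absorb each label into the sign of its sample. The margin of a unit vector $w$ is $\min_i w^Tx_i$. Some unit vector $w^*$ is promised to have margin at least $\gamma$, and the server must output one with margin at least $\gamma/2$.

If the data can be accessed only through matrix-vector products, deterministic algorithms for the second problem need about $\gamma^{-2/3}$ products. The lower bound is due to Kornowski and Shamir \cite{ks}, and the upper bound to Karmarkar, O'Carroll and Sidford \cite{kos}. An oracle lower bound does not limit workers who may send arbitrary bits about their data, and it does not give the factor $d$.

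\subsection{Communication Protocols}
We consider two workers and a server without data. A deterministic protocol is a binary tree. At each internal node one worker sends a bit, which is an arbitrary function of its data, and each leaf carries an output. The cost is the depth of the tree. The inputs that reach a node form a product set $\cA\times\cB$.

Messages from the server are functions of what it has received, so the lower bounds count them as free. In our protocols the server only forwards messages. The lower bounds extend to any number of workers by splitting the two shares. A vector of norm at most $R$ can be sent with error $\delta\le R$ in $O(d\log(2R/\delta))$ bits, using a fixed net.

Our adversary maintains sets with large fibers, an idea from the simulation theorems of Raz and McKenzie \cite{rm} and their successors \cite{gpw,cklm}. Those theorems give each query its own independent block of the input. Here all samples interact in the same space $\R^d$, and the inputs of the two workers have to stay almost equal. The hard data contain a hidden copy of the path in Nesterov's lower bound \cite{nesterov}.

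\section{Bandwidth-Efficient Protocols}\label{alg}
\subsection{Randomized Workers}
The benchmark is the dual random projection method \cite{dualrp}. The workers apply a shared Johnson--Lindenstrauss map to their samples and send the rounded images, together with the labels. This yields a symmetric estimate $\tilde G$ of $G=X^TX$ whose entries all have error at most $\delta$, with probability at least $2/3$. The cost is $O(n\delta^{-2}\log(2n)\log(2/\delta))$ bits. Everyone computes a dual vector $\alpha$ from $\tilde G$, and worker $k$ sends a rounding of $X_{[k]}\alpha_{[k]}$.

\subsection{Deterministic Workers}
Algorithm~\ref{a1} builds a public subspace that contains a good classifier. In each round it finds weights under which the projected samples nearly cancel, and it adds their weighted sum to the subspace. The choice of maximum-entropy weights follows totally corrective boosting \cite{wlr}. Its number of rounds matches the rate of \cite{kos}, which we rederive by a short argument that also handles rounding.

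\begin{algorithm}[t]
\caption{Deterministic Classification}\label{a1}
\begin{algorithmic}[1]
\STATE Set $\delta=\gamma^2/100$, and let $Q_1$ be the matrix with no rows.
\FOR{$t=1,2,\dots$}
\STATE Let $\cC_t=\{p\in\Delta_n:\|Q_tp\|\le0.55\gamma\}$.
\STATE If $\cC_t=\emptyset$, let $\theta$ be the direction of the shortest vector in $Q_t\Delta_n$, output $\sum_{s<t}\theta_sv_s$ and stop.
\STATE Let $p_t$ maximize the entropy over $\cC_t$.
\STATE Worker $k$ sends $\sum_{i\in P_k}p_{t,i}x_i$ with error $\delta/2$. Let $g_t$ be the sum of the two messages.
\STATE Let $\beta_tv_t$, with $\|v_t\|=1$ and $\beta_t\ge0$, be the component of $g_t$ orthogonal to $v_1,\dots,v_{t-1}$.
\STATE The workers send each $v_t^Tx_i$ with error $\delta$. Append this row to $Q_t$ to obtain $Q_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Communication Analysis}\label{ana}
All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. We work in the following high-dimensional regime.

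\begin{assumption}\label{hd}
The parameters $\lambda$ and $\gamma$ are below a sufficiently small absolute constant. For ridge regression, $n\le\lambda^{-1}$ and $d\ge\lambda^{-6}$. For classification, $n\le\gamma^{-3}$ and $d\ge\gamma^{-9}$.
\end{assumption}

Both lower bounds follow from one lemma, proved in the Appendix. Write $A_i$ for column $i$ of a matrix $A$, and define
\[
\cG=\{A\in\R^{d\times m}:\ \|A\|<2,\ \|A_i\|<1\text{ for all }i\}.
\]

\begin{lemma}\label{main}
Let $\zeta=2^{-13}$ and $0<\eta\le1/2$. Let $q\ge1$, $m\ge125q/\eta^2$ and $d\ge2^{12}m^3$ be integers, and put $L=\sqrt{2q}/\zeta$. Consider a deterministic protocol of cost at most $qd$ in which the workers hold $A\in\cG$ and $B\in\cG$. Then two inputs $(A^+,B^+)$ and $(A^-,B^-)$ reach the same leaf and have the following property. There are $z,u^+,u^-\in\R^d$, and $\xi\in\{0,1\}^m$ with $\xi_1=1$ and exactly $q$ ones, such that $M^\pm=A^\pm-B^\pm$ satisfy
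\begin{align}
&\|M^\pm\xi\mp z\|\le3\eta\sqrt q,\label{prim}\\
&\|(M^\pm)^Tu^\pm-e_1\|\le3\eta L,\qquad\|u^\pm\|\le L.\label{dual}
\end{align}
\end{lemma}

By (\ref{dual}), the system $M^Tu=e_1$ is nearly solvable for both inputs. By (\ref{prim}), short solutions for the two inputs lie on opposite sides of the hyperplane $z^\perp$.

\begin{theorem}\label{ridge}
Under Assumption~\ref{hd}, every deterministic protocol for ridge regression costs $\Omega(d\lambda^{-1/5})$ bits. The same holds if the requirement is $P(w)\le2P^*$. The hard instances have $n=\Theta(\lambda^{-3/5})$ samples and public labels.
\end{theorem}

\begin{proof}
Put $\eta=\zeta/(72q)$, where $q$ is the largest integer for which $\lambda\le9\eta^4/(500q)$. Thus $q=\Theta(\lambda^{-1/5})$. Let $m=\lceil9\eta^2/(4\lambda)\rceil$ and $\nu=4m\lambda$. Then
\[
m\ge125q/\eta^2,\quad m=\Theta(q^3),\quad 9\eta^2\le\nu\le18\eta^2.
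\]
We apply Lemma~\ref{main} with $d-m\ge d/2$ in place of $d$.

Worker 1 holds the samples $(A_i,e_i)/\sqrt2$, with label $1$ for $i=1$ and label $0$ otherwise. Worker 2 holds the samples $(B_i,e_i)/\sqrt2$, with label $0$. So $n=2m$. For $w=\sqrt2(u,p)$, the function $F=2nP$ equals
\[
\|A^Tu+p-e_1\|^2+\|B^Tu+p\|^2+\nu(\|u\|^2+\|p\|^2).
\]
Suppose that the cost is at most $q(d-m)$, and take the two inputs of the lemma. On either one, the choice $u=u^\pm$, $p=-(B^\pm)^Tu^\pm$ and (\ref{dual}) give
\begin{equation}\label{opt}
\min F\le(9\eta^2+5\nu)L^2\le\frac{198\,\eta^2q}{\zeta^2}\le\frac1{24q}.
\end{equation}

Let $\sqrt2(u,p)$ be the common output. Consider the input whose sign satisfies $\pm\ip zu\le0$, and put $r=(M^\pm)^Tu-e_1$. By (\ref{prim}),
\[
\ip\xi r\le3\eta\sqrt q\,\|u\|-1.
\]
The vector $r$ is the difference of the two residual vectors in $F$. Therefore the Cauchy--Schwarz inequality gives
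\[
1\le\sqrt q\,\bigl(\|r\|+\sqrt\nu\,\|u\|\bigr)\le\sqrt{3qF(u,p)}.
\]
Together with (\ref{opt}), this shows that $F(u,p)\ge8\min F$ and that $F(u,p)-\min F\ge1/(4q)>\nu=2n\lambda$. Hence the output fails both requirements.
\end{proof}

\begin{remark}
Run ACPD on two workers with a deterministic local solver, a fixed arrival order, and $b$ bits for each of the $\rho d$ transmitted coordinates. By Theorem~\ref{ridge} it needs $\Omega(\lambda^{-1/5}/(\rho b))$ rounds, whatever its other parameters are. The theorem does not apply when the local solver uses random bits.
\end{remark}

\begin{remark}
The rate in \cite[Theorem 1]{acpd} is governed by $\kappa=1+\sigma_{\max}/(\lambda n)$, where $\sigma_{\max}=\max_k\|X_{[k]}\|^2$. Our instances have $\kappa=\Theta(q^2)$. On them, accelerated gradient descent with dense rounded messages uses $\tilde O(d\sqrt\kappa)=\tilde O(dq)$ bits. So on this family no deterministic compression saves more than logarithmic factors, although a random sketch saves almost the whole factor $\sqrt\kappa$.
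\end{remark}

\begin{remark}
The deterministic upper bound for ridge regression in Table~\ref{tab} is the standard treatment of outlying eigenvalues \cite{al}. Each worker sends the top $j$ eigenpairs of $X_{[k]}X_{[k]}^T/n$. The trace is at most $1$, so the remainder has norm at most $1/j$. Preconditioning then leaves a condition number $O(1+1/(j\lambda))$, and acceleration with $j=\lceil\lambda^{-1/3}\rceil$ uses $\tilde O(\lambda^{-1/3})$ dense vectors in total.
\end{remark}

\begin{theorem}\label{margin}
Under Assumption~\ref{hd}, every deterministic protocol for classification costs $\Omega(d\gamma^{-2/3})$ bits. Algorithm~\ref{a1} solves the problem with $O(d\gamma^{-2/3}\log^{7/3}(1/\gamma))$ bits.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let
\[
q=\Bigl\lfloor\Bigl(\frac{\zeta}{60\gamma}\Bigr)^{2/3}\Bigr\rfloor,\quad
\eta=\frac\gamma2,\quad m=\Bigl\lceil\frac{125q}{\eta^2}\Bigr\rceil,\quad b=\frac1{4q}.
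\]
Then $m=O(\gamma^{-8/3})$ and $\gamma\le b/(10L)$. We apply Lemma~\ref{main} with $d-m-1$ in place of $d$. Worker 1 holds $(0,0,1)$ and the samples $\frac12(A_i,e_i,b-\mathbf1_{i=1})$. Worker 2 holds the samples $\frac12(-B_i,-e_i,b)$. The protocol is defined on all of $\cG\times\cG$ after extending it arbitrarily to inputs that violate the promise. Suppose that its cost is at most $q(d-m-1)$, and take the two inputs of the lemma.

Both inputs satisfy the promise. Indeed, $(u^\pm,-(B^\pm)^Tu^\pm,1)$ has norm at most $\sqrt6L$. By (\ref{dual}), its inner product with every sample is at least $\frac12(b-3\eta L)\ge b/4$. Its direction therefore has margin at least $b/(10L)\ge\gamma$.

Suppose that a unit vector $(u,p,h)$ has margin at least $\gamma/2$ on both inputs. Then $h>0$. Adding the constraints of the two workers gives, coordinatewise,
\[
(M^\pm)^Tu+h(2b\mathbf1-e_1)\ge2\gamma\mathbf1.
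\]
Take the inner product with $\xi$. Since $2bq-1<0$, inequality (\ref{prim}) yields
\[
\pm\ip zu\ge2\gamma q-3\eta\sqrt q>0
\]
for both signs, which is impossible.

\emph{Upper bound.} Let $\Pi_t$ be the orthogonal projection onto the span of $v_1,\dots,v_{t-1}$. For $t\le11/\gamma^2$ and $p\in\Delta_n$, the vector $Q_tp$ is within $\delta\sqrt t\le0.05\gamma$ of $(v_s^TXp)_{s<t}$.

If $\cC_t$ is empty, then every entry of $\theta^TQ_t$ exceeds $0.55\gamma$, so the output has margin at least $\gamma/2$.

Otherwise $\|\Pi_tXp\|\le0.6\gamma$ on $\cC_t$, while $\ip{w^*}{Xp}\ge\gamma$ on all of $\Delta_n$. It follows that
\[
\beta_t\ge\sqrt{\gamma^2-(0.6\gamma)^2}-\delta\ge0.75\gamma
\]
and that $\|Xp_t-\beta_tv_t\|\le0.65\gamma$. Hence $\beta_t\ip{w^*}{v_t}\ge0.35\gamma$, and Bessel's inequality gives
\begin{equation}\label{harm}
\sum_t\beta_t^{-2}\le9/\gamma^2 .
\end{equation}
More precisely, the sum is at most $(0.35\gamma)^{-2}$ and $\beta_t\le1.05$. So at most $9/\gamma^2$ rounds are completed, and the restriction on $t$ is never violated.

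Suppose that $T+1$ rounds are completed. For $t\le T$,
\begin{equation}\label{move}
v_t^TX(p_t-p_{t+1})\ge\beta_t-\delta-0.6\gamma\ge\beta_t/8.
\end{equation}
Let $f_t=\sqrt{p_t}$ coordinatewise, and let $H_t\in[0,\ln n]$ be the entropy of $p_t$. The sets $\cC_t$ are convex and decreasing. For $s<t$, the Hellinger bound and the Pythagorean inequality for information projections \cite{csiszar} give
\[
\|f_t-f_s\|^2\le\mathrm{KL}(p_t\,\|\,p_s)\le H_s-H_t.
\]
We now use the dyadic argument of Rademacher and Menshov. Let $\ell=\lceil\log_2(T+1)\rceil$. Each $f_t-f_1$ is a sum of increments over dyadic intervals, with at most one interval for each of $\ell$ scales. Within one scale, the squared norms of all increments sum to at most $\ln n$. Therefore $\bar f_i=\max_{t\le T+1}f_{t,i}$ satisfies $\|\bar f\|\le1+\ell\sqrt{\ln n}$.

Write $p_t-p_{t+1}=(f_t-f_{t+1})(f_t+f_{t+1})$ in (\ref{move}) and sum over $t$. The Cauchy--Schwarz and Bessel inequalities give
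\begin{align*}
\frac18\sum_{t\le T}\beta_t
&\le2\Bigl(\sum_t\|f_t-f_{t+1}\|^2\Bigr)^{\frac12}
\Bigl(\sum_{i,t}\bar f_i^2(v_t^Tx_i)^2\Bigr)^{\frac12}\\
&\le2\sqrt{\ln n}\,\|\bar f\|=O(\log^2(1/\gamma)).
\end{align*}
By H\"older's inequality and (\ref{harm}),
\[
T^3\le\Bigl(\sum_{t\le T}\beta_t\Bigr)^2\sum_{t\le T}\beta_t^{-2}=O\bigl(\gamma^{-2}\log^4(1/\gamma)\bigr).
\]
Each round costs $O((d+n)\log(1/\gamma))$ bits, and $n\le d$.
\end{proof}

To complete the separation we verify the randomized benchmark for our accuracy requirements. The method is known.

\begin{theorem}\label{rand}
Under Assumption~\ref{hd}, with shared randomness and success probability $2/3$, ridge regression costs $O(d\log(1/\lambda))$ bits and classification costs $O(d\log(1/\gamma))$ bits.
\end{theorem}

\begin{proof}
For ridge regression take $\delta=\lambda^2/4$ and $\alpha=(\tilde G+\lambda nI)^{-1}y$. Since $\|\tilde G-G\|\le n\delta$, we have $\|\alpha\|\le2/(\lambda\sqrt n)$. The minimizer of $P$ is $X\alpha^*$, where $\alpha^*=(G+\lambda nI)^{-1}y$. Thus
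\begin{align*}
P(X\alpha)-P^*&=\tfrac1{2n}(\alpha-\alpha^*)^TG(G+\lambda nI)(\alpha-\alpha^*)\\
&\le\tfrac1{2n}\|(G-\tilde G)\alpha\|^2\le\lambda^2/8.
\end{align*}
Each share $X_{[k]}\alpha_{[k]}$ has norm at most $2/\lambda$. The Hessian of $P$ has norm at most $2$, so it suffices to send each share with error $\lambda/8$.

For classification take $\delta=\gamma^2/16$, and choose $\alpha\in\Delta_n$ with $\min_i(\tilde G\alpha)_i\ge\alpha^T\tilde G\alpha-2\delta$. The minimizer of $\|X\alpha\|$ over $\Delta_n$ shows that such a vector exists. Then $\min_i(G\alpha)_i\ge\|X\alpha\|^2-4\delta$ and $\|X\alpha\|\ge\gamma$. So the direction of $X\alpha$ has margin at least $3\gamma/4$. Sending each share with error $\gamma^2/32$ changes this direction by at most $\gamma/8$.

In both cases the sketches cost $O(d)$ bits by Assumption~\ref{hd}.
\end{proof}

\begin{remark}
In classification, a rounded solution is a certificate of $O(d\log(1/\gamma))$ bits that each worker can check alone. By checking and restarting, the randomized protocol can be made error-free at the same expected cost. For the same reason, no fooling-set or rectangle-size argument can prove Theorem~\ref{margin}.
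\end{remark}

\section{Conclusion}
On normalized high-dimensional data, random filters reduce distributed training to one dense vector per worker. Every deterministic method needs polynomially many such vectors' worth of bits in the worst case. We determined this number up to logarithmic factors for classification, and placed it between $\lambda^{-1/5}$ and $\lambda^{-1/3}$ for ridge regression. The constants are not optimized, and the results are asymptotic statements about worst-case data.

\appendix
Let $\Ball(r)$ be the open ball of radius $r$ about $0$ in $\R^d$. We normalize volume so that $|\Ball(1)|=1$, and use product measure on matrices. An \emph{$i$-fiber} of $\cS\subset\R^{d\times m}$ is the set of possible values of column $i$ when the other columns are fixed. We call $\cS$ \emph{$r$-thick in column $i$} if every nonempty $i$-fiber has volume greater than $r^d$.

If $\cS$ is open, the union of its $i$-fibers with volume above a given threshold is open. We also use the following \emph{pruning rule}. If $\cS$ is $r$-thick in column $i$ and $\cS'\subset\cS$ has $|\cS'|\ge\beta|\cS|$, then the $i$-fibers of $\cS'$ with volume greater than $\beta r^d/2$ hold at least half of $|\cS'|$. This is because deleting column $i$ projects $\cS$ onto a set of volume at most $|\cS|/r^d$.

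Fix the parameters of Lemma~\ref{main}. For $J\subset\{1,\dots,m\}$ define
\begin{align*}
W_J&=\eta^2\sum_{i\in J}e_ie_i^T+\frac{(|J|+1)\eta^2}{m+1}I,\\
\cN_J&=\{N\in\R^{d\times m}:N^TN\prec W_J\}.
\end{align*}
The set $\cN_J$ is open, and its elements have norm less than $\sqrt2\eta$.

The adversary keeps a node of the protocol with input set $\cA\times\cB$, a matrix $D$, and a set $J$. We call a matrix $C$ \emph{valid} if
\begin{gather}
C+D/2\in\cA+\cN_J,\qquad C-D/2\in\cB+\cN_J,\label{v1}\\
\|C_i\|^2<1+2\eta^2\mathbf1_{i\in J}\quad\text{for all }i.\label{v2}
\end{gather}
The valid matrices form an open set, so the protocol need not be measurable. The adversary also keeps an open set $\cS$ of valid matrices. By (\ref{v2}), its potential satisfies
\begin{equation}\label{pot}
\Phi=|\cS|\,(1+2\eta^2)^{-d|J|/2}\le1.
\end{equation}

The idea is to extend a path one column at a time, before the protocol can learn the last column. This needs an unused column with large fibers. If a column has small fibers, we allow a small error in it, and the next lemma shows that the potential then grows. Its volume estimate is a form of the restricted Minkowski sum inequality of Szarek and Voiculescu \cite{sv}.

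\begin{lemma}\label{spread}
Let $\cS$ be $r$-thick in column $t$, and let $i\notin J\cup\{t\}$. Suppose that the $i$-fibers of volume at most $2^{-d}$ hold at least half of $|\cS|$. Then, after adding $i$ to $J$, there is an open set $\cS'$ of valid matrices that is $2^{-1/d}r$-thick in column $t$ and has potential at least $2^{\eta^2d/4}\Phi$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of all matrices that are valid for $J\cup\{i\}$. Let $\cS'$ be the union of the $t$-fibers of $\mathcal V$ with volume greater than $r^d/2$.

Fix $C\in\cS$, and let $N,N'\in\cN_J$ be the two errors that witness (\ref{v1}). Let $E$ be uniform in $\Ball(\eta)$. We have $\mathbb E\|M^TE\|^2\le\eta^2\|M\|_F^2/d$ for every $M$, and $\|N\|_F^2,\|N'\|_F^2\le2\eta^2m$. By Markov's inequality,
\[
\|N^TE\|,\ \|N'^TE\|\le\frac{\eta^2}{2(m+1)},\qquad|\ip{C_i}E|\le\frac{\eta^2}2
\]
all hold, except with probability at most
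\[
\frac{16m(m+1)^2}d+\frac4{\eta^2d}\le\frac1{48}.
\]
When they hold, $\|C_i+E\|^2<1+2\eta^2$, and $\hat N=N+Ee_i^T$ satisfies
\[
\hat N^T\hat N\preceq N^TN+\eta^2e_ie_i^T+2\|N^TE\|I\prec W_{J\cup\{i\}}.
\]
The same holds for $N'$. Hence $C+Ee_i^T\in\mathcal V$.

Now let $C$ be uniform in $\cS$ and independent of $E$. With probability at most $2/48$, adding $Ee_i^T$ moves more than half of the $t$-fiber through $C$ outside $\mathcal V$. Therefore
\[
\Pr[C+Ee_i^T\notin\cS']\le3/48=1/16.
\]
The $i$-fibers of $\cS$ on which the conditional failure probability exceeds $1/4$ thus hold at most $|\cS|/4$. So at least $|\cS|/4$ lies in $i$-fibers $U$ such that $|U|=\varrho^d\le2^{-d}$ and
\begin{equation}\label{succ}
\Pr[u+E\in U']\ge3/4.
\end{equation}
Here $u$ is uniform in $U$, and $U'$ is the corresponding $i$-fiber of $\cS'$.

Riesz's rearrangement inequality \cite[Theorem 3.7]{ll} states that $\iint\mathbf1_U(u)\mathbf1_V(v)\mathbf1_{U'}(u+v)\,du\,dv$ does not decrease when the three sets are replaced by centered balls of the same volumes. So (\ref{succ}) also holds when $U$ and $U'$ are such balls. In that case the event
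\[
\|u\|\ge8^{-1/d}\varrho,\quad\|E\|\ge8^{-1/d}\eta,\quad\ip uE\ge0
\]
has probability $49/128>1/4$, so it meets the event in (\ref{succ}). Consequently
\[
|U'|\ge\tfrac18(\varrho^2+\eta^2)^{d/2}\ge\tfrac18(1+4\eta^2)^{d/2}|U|.
\]
Integrating gives $|\cS'|\ge\frac1{32}(1+4\eta^2)^{d/2}|\cS|$. The potential is therefore multiplied by at least
\[
\frac1{32}\Bigl(\frac{1+4\eta^2}{1+2\eta^2}\Bigr)^{d/2}\ge\frac{(1+\eta^2)^{d/2}}{32}\ge2^{\eta^2d/4},
\]
where we used $\eta^2d\ge20$.
\end{proof}

Suppose that nonzero vectors $z_1,\dots,z_{j-1}$ of norm at most $2$ have been chosen, with $j\le q$. Up to a null set, we split $\Ball(1)$ into open \emph{cells}, on each of which every $\ip{z_i}{\cdot}$ varies by at most $\zeta^2/(2q)$. There are at most $(8q/\zeta^2)^q\le2^d$ cells. If $z$ is the difference of two points in one cell, then
\begin{equation}\label{orth}
\|z\|\le2,\qquad|\ip{z_i}z|\le\zeta^2/(2q)\quad(i<j).
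\end{equation}

The next lemma adds one edge to the path. It is essential that the new column ends up thicker than the old one was.

\begin{lemma}\label{shift}
Let $t,t'\notin J$ be distinct, and let $\cS$ be $2^{-7}$-thick in column $t$. Suppose that the $t'$-fibers of volume greater than $2^{-d}$ hold at least half of $|\cS|$. Then there is a vector $z$ with $\|z\|\ge\zeta$ satisfying (\ref{orth}), for which the following holds. After adding $z(e_t-e_{t'})^T$ to $D$, there is an open set $\cS'$ of valid matrices that is $2^{-4}$-thick in column $t'$ and has $|\cS'|\ge2^{-28d-2}|\cS|$.
\end{lemma}

\begin{proof}
Write $C=(R,u,v)$, where $u=C_t$, $v=C_{t'}$, and $R$ collects the other columns. Keep only the $t'$-fibers of volume greater than $2^{-d}$, and restrict $u$ to the cell that retains the most volume. This gives an open set $\cS_1$ with $|\cS_1|\ge2^{-d-1}|\cS|$. Define
\begin{align*}
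U_R&=\{u:(R,u,v)\in\cS_1\text{ for some }v\},\\
\mathcal R&=\{R:|U_R|>2^{-9d}\}.
\end{align*}
By the pruning rule, at least half of $\cS_1$ lies in $t$-fibers of volume greater than $2^{-9d}$. Since $u,v\in\Ball(1)$, we get $|\mathcal R|\ge|\cS_1|/2$.

Fix $R\in\mathcal R$. For $u\in U_R$ put
\[
V_u=\{u+v:(R,u,v)\in\cS_1\}\subset\Ball(2),
\]
so that $2^{-d}<|V_u|\le1$. Let $u$ and $u'$ be independent and uniform in $U_R$. By the Cauchy--Schwarz inequality,
\[
\mathbb E|V_u\cap V_{u'}|=\int_{\Ball(2)}\Pr[s\in V_u]^2\,ds\ge8^{-d}.
\]
Also, $\Pr[\|u-u'\|<\zeta]\le(2^9\zeta)^d=16^{-d}$. Call $(R,u,u')$ \emph{good} if $|V_u\cap V_{u'}|>16^{-d}$ and $\|u-u'\|\ge\zeta$. This has probability at least $8^{-d}-2\cdot16^{-d}\ge16^{-d}$. Hence the good triples have volume at least $2^{-22d}|\mathcal R|$.

The substitution $\bar u=(u+u')/2$, $z=u-u'$ preserves volume, and $z\in\Ball(2)$. So for some $z$ the good pairs $(R,\bar u)$ have volume at least $2^{-23d}|\mathcal R|$. This $z$ satisfies $\|z\|\ge\zeta$ and (\ref{orth}).

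Put $Y=z(e_t-e_{t'})^T$. For a good pair and $s\in V_u\cap V_{u'}$, the matrix $C=(R,\bar u,s-\bar u)$ satisfies
\[
C+\tfrac Y2=(R,u,s-u),\qquad C-\tfrac Y2=(R,u',s-u'),
\]
and both matrices lie in $\cS$. Let $\cS'$ be the union of the $t'$-fibers of $\{C:C\pm Y/2\in\cS\}$ with volume greater than $16^{-d}$. Then
\[
|\cS'|\ge2^{-27d}|\mathcal R|\ge2^{-28d-2}|\cS|.
\]

It remains to check that each $C\in\cS'$ is valid for $D+Y$. The first condition in (\ref{v1}) follows from the validity of $C+Y/2$ for $D$. The second follows from the validity of $C-Y/2$. Condition (\ref{v2}) follows by convexity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{main}]
If the columns of $A$ are independent and uniform in $\Ball(1)$, then $\mathbb E\sum_{i\ne j}\ip{A_i}{A_j}^2\le m^2/d\le1$. By Markov's inequality, $|\cG|\ge1/2$. Start at the root with $\cA=\cB=\cG$, $D=0$, $J=\emptyset$ and $t_1=1$. Let $\cS$ be the union of the $1$-fibers of $\cG$ with volume greater than $2^{-4d}$. Then $\Phi\ge1/4$.

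There are $q$ stages. At the start of stage $j$, the set $\cS$ is $2^{-4}$-thick in column $t_j\notin J$, and
\[
D=\sum_{i<j}z_i(e_{t_i}-e_{t_{i+1}})^T.
\]

\emph{Step 1: run the protocol.} Follow $d$ bits, or stop at a leaf. A bit of worker 1 splits $\cA$ into $\cA_0$ and $\cA_1$. The two open sets $\cS\cap(\cA_c+\cN_J-D/2)$, for $c=0,1$, cover $\cS$. Move to the child with the larger set. Bits of worker 2 are treated in the same way. After these bits, apply the pruning rule. The resulting set is $2^{-6}$-thick in column $t_j$, and $\Phi$ has decreased by a factor of at most $2^{d+1}$. If $j=q$, go to the final step.

\emph{Step 2: find an unused column.} Take a column $i\notin J\cup\{t_1,\dots,t_j\}$. If its fibers of volume greater than $2^{-d}$ hold at least half of $|\cS|$, set $t_{j+1}=i$. Otherwise apply Lemma~\ref{spread} and repeat this step. The lemma is applied at most $m\le d$ times, so $\cS$ remains $2^{-7}$-thick in column $t_j$.

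\emph{Step 3: extend the path.} Apply Lemma~\ref{shift} with $t=t_j$ and $t'=t_{j+1}$, and call the resulting vector $z_j$.

Steps 1 and 3 together decrease $\Phi$ by a factor of at most $2^{30d}$. By (\ref{pot}), at all times
\[
1\ge\tfrac14\,2^{-30dq}\,2^{\eta^2d|J|/4}.
\]
Hence $|J|\le121q/\eta^2<m-q$, and Step 2 never runs out of columns.

\emph{Final step.} We have now reached a leaf, because the cost is at most $qd$. Take a nonempty $t_q$-fiber of $\cS$. Its intersection with some cell has volume greater than $2^{-7d}$, so this intersection contains two points at distance at least $2^{-7}$. Their difference $z=z_q$ satisfies $\|z\|\ge\zeta$ and (\ref{orth}). Moreover, there is a matrix $C$ with $C\pm ze_{t_q}^T/2\in\cS$.

Put $D^\pm=D\pm ze_{t_q}^T$. By (\ref{v1}), there are $A^\pm\in\cA$ within $\sqrt2\eta$ of $C+D^\pm/2$, and $B^\pm\in\cB$ within $\sqrt2\eta$ of $C-D^\pm/2$. Both inputs $(A^\pm,B^\pm)$ reach this leaf, and
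\begin{equation}\label{close}
\|M^\pm-D^\pm\|\le3\eta.
\end{equation}

Let $\xi=\sum_{j\le q}e_{t_j}$. Then $D^\pm\xi=\pm z$, and (\ref{close}) gives (\ref{prim}).

By (\ref{orth}) and $\|z_j\|\ge\zeta$, the Gram matrix of $z_1,\dots,z_q$ is at least $\zeta^2I/2$. So there are vectors $u^\pm$ with $\|u^\pm\|^2\le2q/\zeta^2=L^2$ such that $\ip{z_j}{u^\pm}=1$ for $j<q$ and $\ip{z_q}{u^\pm}=\pm1$. The sum defining $(D^\pm)^Tu^\pm$ telescopes to $e_1$, and (\ref{close}) gives (\ref{dual}).
\end{proof}

\end{document}
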